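# A Short Proof of the Local Stability and Steady-State Formulas for Maximum Total Correntropy Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum total correntropy (MTC) algorithm of Wang, He, Wang and Chen identifies a linear system from noisy input and output data. Their main theoretical result assumes independent, identically distributed samples, a positive definite input correlation matrix, and Gaussian noises with known variance ratio. It shows that the true weight vector is a nondegenerate local maximum of the MTC utility, and it gives the stable step-sizes and the steady-state mean square deviation (MSD) of the linearized weight error recursion. The original derivation expands a random Hessian matrix and uses a table of eleven expectations. In this paper we prove the whole result, under the same assumptions, from two one-dimensional Gaussian integrals. The noise is integrated out before differentiating, so the Hessian is simply a second derivative of the kernel at zero. The gradient noise is a product of two independent factors, so its covariance is immediate. The same argument shows that the true weight vector is the global maximum and the only local maximum. As in the original work, the stability and MSD statements concern the linearized recursion.

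**Keywords:** adaptive filtering, maximum total correntropy, errors-in-variables model, local stability, mean square deviation

## 1. Introduction

When the input of an unknown linear system is measured with noise, least squares estimates of its weights are biased. Total least squares removes the bias in this errors-in-variables (EIV) model by dividing the residual by the norm of an augmented weight vector. Its gradient-descent form, GD-TLS, was analyzed by Arablouei, Werner and Doğançay [2]. To protect the filter against outliers, Wang, He, Wang and Chen [1] applied the correntropy measure [3] to the normalized residual, which gives the maximum total correntropy (MTC) algorithm.

The main theoretical result of [1] is the analysis under Gaussian noise in its Section 4. It rests on three quantities evaluated at the true weight vector: the gradient of the utility, its Hessian, and the covariance of the instantaneous gradient. These are obtained by differentiating first and averaging afterwards. The averaging uses eleven expectations, six of them vector or matrix valued, and most of the resulting terms cancel.

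The diffusion version of MTC [4] quotes the gradient and Hessian from [1]. Later papers on related utilities try to avoid the integrals. Zhao, Peng and Cao [5] observe that the residual at the true weight vector is uncorrelated with the noise in the gradient direction, but they evaluate the Hessian by a small-noise approximation. Peng, Zhao and Hu [6] treat a family that contains MTC as a limit, using factorized expectations and Taylor approximations. These two papers address generalized Gaussian noise and do not recover the exact formulas of [1].

The main idea used here comes from robust statistics. Under spherically symmetric errors, the noise in an orthogonal residual has the same distribution for every value of the parameter. This invariance underlies the consistency theory of batch orthogonal regression estimators; see Zamar [7], He and Liang [8], and Hu and Cui [9]. In that language, global maximality of the true weight vector is Fisher consistency, and we claim no novelty for it. The view of correntropy as a Gaussian smoothing is also known [10], and Feng and Ying [11] integrate out the noise in this way for regression with noise-free inputs.

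In this paper we combine these ideas into a short and exact proof of the result of [1]. No result of the papers above is used in the proof. The simplifications are the following.

i) In Gaussian noise the MTC utility equals a constant times a noise-free utility with a wider kernel. The maximum and the Hessian follow at once, with no random Hessian and no cancellation.

ii) In Gaussian noise the zero correlation noted in [5] is independence. The covariance of the instantaneous gradient then needs only one scalar integral.

iii) The linearized recursion is solved one eigendirection at a time, as in classical LMS theory [12]. This replaces the weighted energy relation and gives an explicit MSD for correlated input channels as well.

Section 2 recalls the algorithm and its linearization. Section 3 states and proves the theorem, and Section 4 concludes.

## 2. Brief review of Maximum Total Correntropy Adaptive Filtering

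The unknown weight vector is $h\in\mathbb R^L$. At time $i$ one observes

$$
\tilde x(i)=x(i)+u(i),\qquad \tilde y(i)=h^Tx(i)+v(i), \tag{1}
$$

where the input noise $u(i)$ has covariance $\sigma_i^2I$ and the output noise $v(i)$ has variance $\sigma_o^2$. Both variances are positive, and the ratio $\beta=\sigma_o^2/\sigma_i^2$ is known. We omit the time index when only one sample is involved.

Write $G_\sigma(t)=\exp(-t^2/2\sigma^2)$, where $\sigma>0$ is the kernel width ($\sigma_{mtc}$ in [1]). For $w\in\mathbb R^L$ put $\|\bar w\|=\sqrt{\beta+\|w\|^2}$. The normalized residual and the MTC utility are

$$
z(w)=\frac{\tilde y-w^T\tilde x}{\|\bar w\|},\qquad J(w)=E\big[G_\sigma(z(w))\big]. \tag{2}
$$

With $z=z(w)$, the instantaneous gradient is

$$
\hat g(w)=\nabla_w G_\sigma(z(w))=\frac{z\,G_\sigma(z)}{\sigma^2\|\bar w\|}\left(\tilde x+\frac{z\,w}{\|\bar w\|}\right). \tag{3}
$$

Its norm is at most a constant times $1+\|\tilde x\|$, uniformly in $w$. For integrable $\tilde x$, dominated convergence therefore gives $E[\hat g(w)]=\nabla J(w)$.

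The MTC update is $w(i+1)=w(i)+\eta\,\hat g_i(w(i))$, where $\eta>0$ and $\hat g_i$ is computed from sample $i$. The step-size is $\mu=\eta/\sigma^2$.

The local analysis in [1, Eqs. (42), (46)] replaces $\nabla J$ by its linear part at $h$ and freezes the gradient error $\hat g_i-\nabla J$ at $h$. With $H=\nabla^2J(h)$, the weight error $h-w(i)$ is then modelled by the *linearized recursion*

$$
\tilde w(i+1)=(I+\eta H)\,\tilde w(i)-\eta\,\hat g_i(h). \tag{4}
$$

The initial vector $\tilde w(1)$ has finite second moment and is independent of the data. We call Eq. (4) *mean stable* if $E[\tilde w(i)]\to0$ for every such initial vector. We call it *mean square stable* if $E\|\tilde w(i)\|^2$ has a finite limit for every such initial vector. That limit is the steady-state MSD.

## 3. Local Stability Analysis

We work under the assumptions of [1, Section 4].

**A1** The triples $(x(i),u(i),v(i))$ are independent and identically distributed over time.

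**A2** The noise $(u,v)$ is a zero-mean Gaussian vector with covariance $\operatorname{diag}\{\sigma_i^2I,\sigma_o^2\}$, independent of $x$.

**A3** The matrix $R=E[xx^T]$ is finite and positive definite.

The input need not be Gaussian or have zero mean. Let $p_1,\dots,p_L$ be orthonormal eigenvectors of $R$, with eigenvalues $\rho_1,\dots,\rho_L$, and define

$$
\lambda=\frac{\sigma^2}{\sigma^2+\sigma_i^2},\qquad
\nu=\frac{\sigma^2}{\sigma^2+2\sigma_i^2},\qquad
\gamma=\frac{\lambda^{3/2}}{\|\bar h\|^2},\qquad
S=R+\sigma_i^2\left(I-\frac{hh^T}{\|\bar h\|^2}\right).
$$

The following theorem collects the results of [1, Sections 4.1–4.3].

**Theorem.** *Assume A1–A3, and let $\sigma>0$ and $\mu>0$.*

*(a) The utility $J$ is twice continuously differentiable, $h$ is its unique global maximizer, and*

$$
\nabla J(h)=0,\qquad H=-\frac{\lambda^{3/2}}{\sigma^2\|\bar h\|^2}\,R. \tag{5}
$$

*In particular, $H$ is negative definite.*

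*(b) The linearized recursion (4) is mean stable if and only if*

$$
\mu<\mu_{\max}:=\frac{2\|\bar h\|^2}{\lambda^{3/2}\max_k\rho_k}. \tag{6}
$$

*(c) The covariance of the instantaneous gradient at $h$ is*

$$
M=E\big[\hat g(h)\hat g(h)^T\big]=\frac{\sigma_i^2\,\nu^{3/2}}{\sigma^4\|\bar h\|^2}\,S. \tag{7}
$$

*The linearized recursion (4) is mean square stable if and only if Eq. (6) holds. In that case, with $F=(I+\eta H)\otimes(I+\eta H)$,*

$$
\mathrm{MSD}=\eta^2\operatorname{vec}\{M\}^T(I-F)^{-1}\operatorname{vec}\{I\}
=\mu\sigma_i^2\Big(\frac\nu\lambda\Big)^{3/2}\sum_{k=1}^L\frac{p_k^TSp_k}{\rho_k\,(2-\mu\gamma\rho_k)}. \tag{8}
$$

The three parts are proved in Sections 3.1, 3.2 and 3.3.

### 3.1. Local and global maximum

Split the normalized residual into signal and noise:

$$
z(w)=b(w)^Tx+n(w),\qquad b(w)=\frac{h-w}{\|\bar w\|},\qquad n(w)=\frac{v-w^Tu}{\|\bar w\|}.
$$

By A2, $n(w)$ is zero-mean Gaussian and independent of $x$. Its variance does not depend on $w$:

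$$
E[n(w)^2]=\frac{\sigma_o^2+\sigma_i^2\|w\|^2}{\beta+\|w\|^2}=\sigma_i^2 .
$$

Put $s^2=\sigma^2+\sigma_i^2$. The kernel $G_\sigma$ is $\sqrt{2\pi}\,\sigma$ times the $N(0,\sigma^2)$ density, and Gaussian variances add under convolution. Hence $E[G_\sigma(t+n(w))]=(\sigma/s)\,G_s(t)$ for every real $t$. Since $\sigma/s=\sqrt\lambda$, conditioning on $x$ gives

$$
\boxed{\;J(w)=\sqrt\lambda\;\Phi(b(w)),\qquad \Phi(b)=E\big[G_s(b^Tx)\big].\;} \tag{9}
$$

We have $G_s(t)\le1$, with equality only at $t=0$. If $b\neq0$, then $E[(b^Tx)^2]=b^TRb>0$, so $\Phi(b)<1=\Phi(0)$. Since $b(w)=0$ only at $w=h$, the vector $h$ is the unique global maximizer.

The derivatives $G_s'$ and $G_s''$ are bounded, and $E\|x\|^2<\infty$. By dominated convergence $\Phi$, and hence $J$, is twice continuously differentiable, with

$$
\nabla\Phi(0)=G_s'(0)\,E[x]=0,\qquad \nabla^2\Phi(0)=G_s''(0)\,R=-R/s^2 .
$$

The Jacobian of $b(w)$ at $h$ is $-I/\|\bar h\|$, because the numerator $h-w$ vanishes there. In the chain rule, the second derivatives of $b(w)$ are multiplied by $\nabla\Phi(0)=0$. Thus $\nabla J(h)=0$ and $H=-\sqrt\lambda\,R/(s^2\|\bar h\|^2)$. As $1/s^2=\lambda/\sigma^2$, this is Eq. (5), and (a) is proved. ∎

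**Remark 1.** Eq. (9) also shows that $J$ has no other local maximum, which explains the surfaces plotted in [1, Fig. 2]. For $\delta\ne0$ and $\tau>0$,

$$
b(h+\delta/\tau)=-\delta/\sqrt{Q(\tau)},\qquad Q(\tau)=\beta\tau^2+\|\tau h+\delta\|^2 .
$$

By Eq. (9) and A3, $J(h+\delta/\tau)$ is a strictly increasing function of $Q(\tau)$. The strictly convex function $Q$ has no local maximum at $\tau=1$, so $J$ has none at $h+\delta$.

### 3.2. Mean behaviour

By Eq. (5), $I+\eta H=I-\mu\gamma R$. In the coordinates $\xi_k(i)=p_k^T\tilde w(i)$, Eq. (4) becomes

$$
\xi_k(i+1)=r_k\,\xi_k(i)-\eta\,p_k^T\hat g_i(h),\qquad r_k=1-\mu\gamma\rho_k. \tag{10}
$$

Since $E[\hat g_i(h)]=\nabla J(h)=0$, we get $E[\xi_k(i+1)]=r_kE[\xi_k(i)]$. Mean stability therefore holds exactly when $|r_k|<1$ for all $k$. This is Eq. (6), and (b) is proved. ∎

### 3.3. Mean square behaviour and steady-state MSD

Let $n=n(h)=z(h)$ and $q=u+nh/\|\bar h\|$. At $w=h$, Eq. (3) reads

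$$
\hat g(h)=\frac{n\,G_\sigma(n)}{\sigma^2\|\bar h\|}\,(x+q). \tag{11}
$$

From $E[nu]=-\sigma_i^2h/\|\bar h\|$ and $E[n^2]=\sigma_i^2$ we obtain $E[nq]=0$. The pair $(n,q)$ is zero-mean, jointly Gaussian and independent of $x$. So $n$, $q$ and $x$ are mutually independent, and the two factors in Eq. (11) can be averaged separately.

For the vector factor, taking covariances in $u=q-nh/\|\bar h\|$ gives $\sigma_i^2I=E[qq^T]+\sigma_i^2hh^T/\|\bar h\|^2$. Hence

$$
E[(x+q)(x+q)^T]=R+E[qq^T]=S .
$$

For the scalar factor, the product of $G_\sigma(t)^2=e^{-t^2/\sigma^2}$ and the $N(0,\sigma_i^2)$ density is $\sqrt\nu$ times the $N(0,\nu\sigma_i^2)$ density. Hence

$$
E[n^2G_\sigma(n)^2]=\nu^{3/2}\sigma_i^2 .
$$

These two identities give Eq. (7). They also show that $M$ is positive definite.

By A1, the zero-mean vector $\hat g_i(h)$ is independent of $\tilde w(i)$. Squaring Eq. (10) therefore yields

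$$
E[\xi_k(i+1)^2]=r_k^2\,E[\xi_k(i)^2]+\eta^2p_k^TMp_k .
$$

The last term is a positive constant. The sequence thus converges if $|r_k|<1$ and tends to infinity otherwise. So mean square stability is equivalent to Eq. (6), and then

$$
\mathrm{MSD}=\eta^2\sum_{k=1}^L\frac{p_k^TMp_k}{1-r_k^2}. \tag{12}
$$

Substituting Eq. (7), $\eta=\mu\sigma^2$ and $1-r_k^2=\mu\gamma\rho_k(2-\mu\gamma\rho_k)$ gives the second expression in Eq. (8).

The first expression, which is the one in [1, Eq. (54)], is Eq. (12) in different notation. Indeed, $F(p_j\otimes p_k)=r_jr_k\,(p_j\otimes p_k)$, so $I-F$ is invertible. Moreover $\operatorname{vec}\{I\}=\sum_kp_k\otimes p_k$ and $\operatorname{vec}\{M\}^T(p_k\otimes p_k)=p_k^TMp_k$. This proves (c) and completes the proof of the theorem. ∎

### 3.4. Steady-state MSD for small step-size

The consequences drawn in [1, Section 4.4] for diagonal $R$ now follow for every positive definite $R$. Put

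$$
a=\frac\nu\lambda=\frac{\sigma^2+\sigma_i^2}{\sigma^2+2\sigma_i^2},\qquad
A=\frac{\mu\sigma_i^2a^{3/2}}2\big(L+\sigma_i^2\operatorname{tr}R^{-1}\big),\qquad
B=\frac{\mu\sigma_i^4a^{3/2}}2\,\frac{h^TR^{-1}h}{\|\bar h\|^2}.
$$

Then $A-B=\tfrac12\mu\sigma_i^2a^{3/2}\operatorname{tr}(R^{-1}S)$. For $\mu<\mu_{\max}$, each factor $2-\mu\gamma\rho_k$ in Eq. (8) lies between $2(1-\mu/\mu_{\max})$ and $2$. Therefore

$$
A-B\;\le\;\mathrm{MSD}\;\le\;\frac{A-B}{1-\mu/\mu_{\max}}, \tag{13}
$$

and $\mathrm{MSD}=A-B+O(\mu^2)$ as $\mu\to0$.

The output noise variance enters the leading term only through $B$. Let $\rho_{\min}=\min_k\rho_k$. The bounds $h^TR^{-1}h\le\|h\|^2/\rho_{\min}$ and $\operatorname{tr}R^{-1}\ge1/\rho_{\min}$ give

$$
\frac BA\le\frac{\|h\|^2}{\|\bar h\|^2}\cdot\frac{\sigma_i^2}{L\rho_{\min}+\sigma_i^2}. \tag{14}
$$

Thus, when $\mu\ll\mu_{\max}$ and $\sigma_i^2\ll L\rho_{\min}$, the MSD of Eq. (4) is nearly independent of $\sigma_o^2$.

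Finally, letting $\sigma\to\infty$ at fixed $\mu$ turns the MTC update into the GD-TLS update and sends $a$ to $1$. The leading term for MTC therefore equals its GD-TLS limit at step-size $\mu_{gd\text{-}tls}$ when $\mu=a^{-3/2}\mu_{gd\text{-}tls}$.

**Remark 2.** A few displays in the text of [1] that we consulted appear to be misprinted, and the formulas above are the corrected ones.

- The powers of $\lambda$ in its Eqs. (44)–(45), and of $a$ in its Eq. (61), should be $3/2$, with $a$ as defined here.
- The plus sign in its Eq. (44) should be a minus sign, and the maximum in its Eq. (45) should be a minimum.
- The constant $4$ in its Eq. (61) stands for the filter length $L$, and the second term there should be $B$ above.
- The exponent in its Eq. (67) should be $-3/2$.

Our Eqs. (5) and (7) agree with the later statement in [4, Eqs. (17), (23)], where the factor $1/\sigma^2$ in the gradient is absorbed into the step-size.

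## 4. Conclusion

Under A1–A3, the input and output noises affect the MTC utility only by widening the kernel and multiplying it by a constant. This identity locates the maximum and gives the Hessian. One independence relation gives the gradient covariance, and the stability range and MSD of the linearized recursion then follow from scalar recursions. The whole result of [1] is thus obtained from two scalar Gaussian integrals. As in [1], the error made by replacing the nonlinear update with its linearization is not estimated, and the theorem makes no claim about non-Gaussian noise.
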